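\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\d{\,\mathrm d}
\def\Var{\mathrm{Var}}

\begin{document}
\title{Rate-Optimal Tail Index Estimation from Blocks:\\ Sums versus Maxima Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markovich and Vai\v{c}iulis proved the asymptotic normality of two estimators of the extreme value index $\gamma$. One of them (SRCEN) uses block sums of squares and requires $\gamma>1/2$; the other uses block maxima. We construct an estimator from the same sums which is asymptotically normal for every $\gamma>0$ and converges faster by a power of the sample size. For $\gamma>1/4$ it attains the minimax rate, and this rate is the same for sums and for maxima. For $\gamma\le 1/4$ we find the exponent of the minimax rate; below $1/4$, sums over long blocks are strictly less informative than maxima. We also remove the auxiliary assumptions from the two original limit theorems and compute the bias of the SRCEN estimator.
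\end{abstract}

\section{Introduction and main results}

Consider non-negative i.i.d.\ random variables $X_1,\dots,X_N$ whose distribution function (d.f.) $F$ is attracted by the Fr\'echet law $\Phi_\gamma(x)=\exp\{-x^{-1/\gamma}\}$, $x>0$, where $\gamma>0$. Cut the sample into $n=[N/m]$ blocks of length $m$ and put
$$
S_j=\sum_{i=(j-1)m+1}^{jm}X_i^2,\qquad L_j=\max_{(j-1)m<i\le jm}X_i,\qquad 1\le j\le n .
$$
We ask how well $\gamma$ can be estimated from the sums $S_j$, as compared with the maxima $L_j$. Throughout, $Y_i=X_i^2$, and $a=1/(2\gamma)$ is the tail index of $Y_i$.

Estimation through the growth of sums goes back to Meerschaert and Scheffler \cite{MS} and to Crovella and Taqqu \cite{CT}. With $\tilde N=[N/m^2]$ and $I_i=\{(i-1)m+1,\dots,im\}$, the SRCEN estimator of McElroy and Politis \cite{MP} is
$$
\hat\gamma_N^{(1)}(m)=\frac1{2\tilde N\ln m}\sum_{i=1}^{\tilde N}\Big\{\ln\sum_{j\in I_i}S_j-\frac1m\sum_{j\in I_i}\ln S_j\Big\}.
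$$
It is never smaller than $1/2$. To cover all $\gamma>0$, Markovich and Vai\v{c}iulis \cite{MV} passed to maxima:
$$
\hat\gamma_N^{(2)}(m)=\frac1{\tilde N\ln m}\sum_{i=1}^{\tilde N}\Big\{\ln\max_{j\in I_i}L_j-\frac1m\sum_{j\in I_i}\ln L_j\Big\}.
$$
Their main result \cite[Thm.~2]{MV} concerns the Hall-type model
\begin{equation}\label{hall}
-\ln F(x)=(x/C)^{-1/\gamma}\Big\{1+\Big(\frac\beta\rho+o(1)\Big)(x/C)^{\rho/\gamma}\Big\},\qquad x\to\infty,
\end{equation}
with $C>0$, $\beta\ne0$, $\rho<0$; we write $A(t)=\gamma\beta t^\rho$. It states that both estimators are asymptotically normal with the norming $N^{1/2}\ln(m)/m$. For $\hat\gamma^{(1)}_N$ it requires $\gamma>1/2$, a bounded density which is $O(x)$ at the origin, and blocks so long that the bias is negligible. For $\hat\gamma_N^{(2)}$ it requires $F$ to vanish near the origin, and the best resulting rate is $N^{\rho/(2-2\rho)}/\ln N$.

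When the whole sample is available, the optimal rate is $N^{\rho/(1-2\rho)}$, see Hall and Welsh \cite{HW}. Estimators built on maxima are by now well understood, see \cite{SMT}, \cite{V}, \cite{Wager} and \cite{OZ}. For sums over growing blocks we know of no estimator shown to reach this rate, and of no lower bound that accounts for the block length. In this paper we provide both.

Let $\phi(u)=\E e^{-uY_1}$. Fix an integer $K\ge2$ and put $g(x)=(1-e^{-x})^K$. Since $\E e^{-uS_1}=\phi^m(u)$, natural estimators of $\phi(u)$ and of $G(u)=\E g(uY_1)$ are
$$
\hat\phi(u)=\Big(\frac1n\sum_{j=1}^n e^{-uS_j}\Big)^{1/m},\qquad
\hat G(u)=\sum_{l=0}^K(-1)^l\binom Kl\hat\phi(lu).
$$
The $K$-th difference cancels the contribution of the finite moments of $Y_1$, which is what restricts SRCEN to $\gamma>1/2$. If $F=\Phi_\gamma$, then $G(u)=H(a,u^a)$, where
$$
H(s,z)=\int_0^\infty\big(1-e^{-zx^{-s}}\big)\d g(x).
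$$
Given an integer $k$, let $1/\hat u$ be the $k$-th largest of the numbers $|S_{2j}-S_{2j-1}|$, $1\le j\le n/2$. Let $\hat a$ be the smallest $s\in[0,K/3]$ for which the system
\begin{equation}\label{system}
H(s,z)=\hat G(\hat u),\qquad H(s,2^sz)=\hat G(2\hat u)
\end{equation}
has a solution $z>0$. The new estimator is
$$
\hat\gamma_N^{(3)}(m,k)=1/(2\hat a);
$$
we set it equal to $1$ if it is undefined. It is scale-free and depends on $S_1,\dots,S_n$ only.

Taking a root of an empirical transform is an idea from density estimation with grouped data \cite{LW,Me,DK}, where $m$ is fixed. Empirical transforms near the origin were used for tail estimation from ungrouped data by Welsh \cite{Welsh}. What is new here is that $\hat G$ reproduces its full-sample counterpart with a negligible error, even when $m$ grows like a power of $N$ (Lemma~\ref{lem2}).

To state uniform results, fix $0<\gamma_1<\gamma_2$, $\rho<0$ and $B>0$. Let $\mathcal F$ be the class of d.f.s on $[0,\infty)$ such that, for some $\gamma\in[\gamma_1,\gamma_2]$ and $C>0$,
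\begin{equation}\label{class}
|F(x)-\Phi_\gamma(x/C)|\le B(x/C)^{(\rho-1)/\gamma},\qquad x>0 .
\end{equation}
Every $F$ satisfying (\ref{hall}) lies in such a class. Atoms are allowed, also at zero. Choose $\kappa\ge1$ with $\kappa>1/(4\gamma_1)$, and then $K$ so large that
\begin{equation}\label{K}
2\gamma_1K>\max\{3,1-\rho\},\qquad 4\gamma_1K>1+(K-1)/\kappa .
\end{equation}
For $\gamma_1>1/4$ one can take $\kappa=1$. Put $\mu(s)=\int_0^\infty x^{-s}\d g(x)$, which is finite for $s<K$.

\begin{theorem}\label{thm1}
Suppose that (\ref{K}) holds and that $m=m(N)\ge1$ and $k=k(N)$ satisfy
\begin{equation}\label{mk}
k\to\infty,\qquad m^\kappa k/N\to0,\qquad N\to\infty .
\end{equation}

(i) Uniformly in $F\in\mathcal F$,
$$
\hat\gamma_N^{(3)}(m,k)-\gamma=O_\P\big(k^{-1/2}+(N/k)^\rho\big).
$$

(ii) If $F\in\mathcal F$ satisfies (\ref{hall}) and $\sqrt kA(N/k)\to\nu\in\mathbb R$, then
$$
\sqrt k\big(\hat\gamma_N^{(3)}(m,k)-\gamma\big)\stackrel{\rm d}{\to}\mathcal N(\nu b_3,\sigma_3^2),
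$$
where
$$
b_3=\frac{\mu(a-a\rho)}{\mu(a)}\,\frac{1-2^{-a\rho}}{a\rho\ln2},\qquad
\sigma_3^2=\frac{\gamma^2}{a\mu^2(a)\ln^22}\int_0^\infty\big(2^{-a}g(2x)-g(x)\big)^2\frac{\d x}{x^{a+1}} .
$$
\end{theorem}

The limit law does not depend on $m$. The next theorem shows that the power of $m$ in (\ref{mk}) cannot be taken below
$$
\kappa_0=\max\{1,1/(4\gamma_1)\},
$$
whatever estimator is used. For a given type of data, call a sequence $r_N$ \emph{attainable} if for every $\omega_N\to\infty$ there are estimators $T_N$ with $\sup_{F\in\mathcal F}\P(|T_N-\gamma|>\omega_Nr_N)\to0$. Call it a \emph{lower bound} if, for some $c>0$,
$$
\liminf_{N\to\infty}\ \inf_{T_N}\ \sup_{F\in\mathcal F}\P(|T_N-\gamma|>cr_N)>0 .
$$
A sequence with both properties is the minimax rate. Put
$$
r_N(\kappa)=\max\big\{N^{\rho/(1-2\rho)},\,(m^\kappa/N)^{1/2}\big\}.
$$

\begin{theorem}\label{thm2}
Suppose that $m^{\kappa_0}\le N^{1-\eta}$ for some $\eta>0$.

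(i) For the data $S_1,\dots,S_n$, the sequence $r_N(\kappa_0)$ is a lower bound. If $\gamma_1>1/4$, it equals $r_N(1)$ and is attained by $\hat\gamma_N^{(3)}$. If $\gamma_1\le1/4$, then $r_N(\kappa)$ is attained by $\hat\gamma_N^{(3)}$ for every $\kappa>\kappa_0$.

(ii) For the data $L_1,\dots,L_n$, the minimax rate is $r_N(1)$.
\end{theorem}

Part (ii) follows from classical arguments and is included for comparison. For $\gamma_1\le1/4$, part (i) determines the exponent of the rate, but for long blocks it leaves a gap $m^\varepsilon$ with $\varepsilon>0$ arbitrarily small. The choice of $K$ and $k$ uses $\gamma_1$ and $\rho$; we do not study adaptation.

Finally we return to the estimators of \cite{MV}, where the bias of SRCEN was only bounded from above. Assume (\ref{hall}). For maxima put
$$
\rho_2=\rho,\qquad \epsilon_2(t)=t^\rho,\qquad b_2=\beta/\rho,\qquad \sigma_2^2=\gamma^2\pi^2/6 .
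$$
For sums, with $\gamma>1/2$, put $\sigma_1^2=(\gamma^2-1/4)\pi^2/6$, $c_a=\Gamma(1-a)$ and
$$
\rho_*=\max\{\rho,-1\},\qquad \rho_1=\max\{\rho_*,1-2\gamma\},\qquad
d=\frac\beta\rho I\{\rho\ge-1\}-\frac12I\{\rho\le-1\},
$$
where $I\{\cdot\}$ is an indicator. Let $\epsilon_1(t)=t^{\rho_1}$ if $\rho_*\ne1-2\gamma$, and $\epsilon_1(t)=t^{\rho_1}\ln t$ otherwise. Let
$$
b_1=\begin{cases}
d\,\Gamma(1-a+a\rho_*)\,c_a^{\rho_*-1}+\frac12I\{\rho\le-1\},&\rho_*>1-2\gamma,\\[2pt]
2\gamma d\,c_a^{-2\gamma},&\rho_*=1-2\gamma,\\[2pt]
c_a^{-2\gamma}\int_0^\infty\big(1-F(C\sqrt y)-y^{-a}\big)\d y,&\rho_*<1-2\gamma .
\end{cases}
$$

\begin{theorem}\label{thm3}
Suppose that $F$ satisfies (\ref{hall}), that $N/m^2\to\infty$, and that $m\ge N^\eta$ for some $\eta>0$. Let $j=1$ and $\gamma>1/2$, or $j=2$ and $\gamma>0$. Then $\hat\gamma_N^{(j)}(m)$ is defined with probability tending to one, and
\begin{equation}\label{repr}
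\ln(m)\big(\hat\gamma_N^{(j)}(m)-\gamma\big)=\frac{\sigma_jm}{N^{1/2}}Z_N-\big(\gamma\Gamma(1-\rho_j)b_j+o_\P(1)\big)\epsilon_j(m),
\end{equation}
where $Z_N\stackrel{\rm d}{\to}\mathcal N(0,1)$. In particular, if $N^{1/2}\epsilon_j(m)/m\to\nu<\infty$, then
$$
\frac{N^{1/2}\ln m}{m}\big(\hat\gamma_N^{(j)}(m)-\gamma\big)\stackrel{\rm d}{\to}\mathcal N\big(-\nu\gamma\Gamma(1-\rho_j)b_j,\ \sigma_j^2\big).
$$
\end{theorem}

No density and no condition at the origin are needed, and $m\ge N^\eta$ is automatic when $\nu<\infty$. For SRCEN, \cite{MV} requires $N^{1/2}\epsilon_1(m)\ln(m)/m\to0$. By (\ref{repr}), the factor $\ln m$ can be dropped, and for $b_1\ne0$ the resulting condition is also necessary for a centred limit. For $j=2$ only the removal of the condition at the origin is new.

Section 2 compares the three estimators by their asymptotic mean squared errors (AMSE). All proofs are in Section 3.

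\section{Comparison}

We use the method of de Haan and Peng \cite{HP}, as was done in \cite{MV}. Theorem~\ref{thm3} gives
$$
{\rm AMSE}\big(\hat\gamma_N^{(j)}(m)\big)=\frac1{\ln^2m}\Big\{\gamma^2\Gamma^2(1-\rho_j)b_j^2\epsilon_j^2(m)+\frac{\sigma_j^2m^2}N\Big\},\qquad j=1,2,
$$
and for each estimator we choose $m$ to minimize the expression in braces. In \cite{MV} only the variances could be compared, and this favoured SRCEN. The bias almost always reverses that conclusion.

Let $\gamma>1/2$ and $b_1\ne0$. If $\rho<-1$ or $\rho\le1-2\gamma$, then $\epsilon_1/\epsilon_2\to\infty$, and the ratio of the minimal AMSE of $\hat\gamma_N^{(1)}$ to that of $\hat\gamma_N^{(2)}$ tends to infinity. Otherwise $\epsilon_1=\epsilon_2$, and the ratio tends to $R^{2/(1-\rho)}$, where
$$
R=|b_1/b_2|\,(1-a^2)^{-\rho/2}.
$$
Suppose that $s=-\rho<1$. Then $b_1/b_2=\Gamma(1-a(1+s))/\Gamma^{1+s}(1-a)$. The Taylor series of $\ln\Gamma(1-x)$, with $\zeta$ the Riemann zeta function, gives
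$$
\ln\frac{b_1}{b_2}=\sum_{i\ge2}\frac{\zeta(i)a^i}{i}\big((1+s)^i-(1+s)\big)>s\sum_{i\ge2}\frac{a^i}i>-\frac s2\ln(1-a^2),
$$
so $R>1$. Thus, for $b_1\ne0$, SRCEN dominates $\hat\gamma_N^{(2)}$ if and only if
$$
\rho=-1,\qquad\gamma>1,\qquad
\Big|(2\beta+1)\frac{\Gamma(1-2a)}{\Gamma^2(1-a)}-1\Big|\sqrt{1-a^2}<2|\beta| .
$$
The Pareto law with $\gamma>1$, for which $\beta=-1/2$, is an example.

For the new estimator, ${\rm AMSE}(\hat\gamma_N^{(3)}(m,k))=b_3^2A^2(N/k)+\sigma_3^2/k$ is minimized by
$$
\bar k\sim\Big(\frac{\sigma_3^2}{-2\rho\gamma^2\beta^2b_3^2}\Big)^{1/(1-2\rho)}N^{-2\rho/(1-2\rho)} .
$$
This choice satisfies (\ref{mk}) whenever $m^\kappa=o(N^{1/(1-2\rho)})$, and it gives an AMSE of order $N^{2\rho/(1-2\rho)}$. The minimal AMSE of $\hat\gamma_N^{(2)}$ has order $N^{\rho/(1-\rho)}/\ln^2N$. Hence $\hat\gamma_N^{(3)}$ improves by a power of $N$ on $\hat\gamma_N^{(2)}$ at every point $(\gamma,\beta,\rho)$, and on SRCEN whenever $b_1\ne0$. For example, take $\gamma=3/5$, $\rho=-1/2$, $b_1\neq0$ and the block length $m=[N^{1/3}]$ recommended in \cite{MP}. The errors of $\hat\gamma_N^{(1)}$, $\hat\gamma_N^{(2)}$ and $\hat\gamma_N^{(3)}$ then have orders $N^{-1/15}/\ln N$, $N^{-1/6}/\ln N$ and $N^{-1/4}$.

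For $d\ne0$, the minimal AMSE of Hill's estimator, computed from the individual observations, has order $N^{2\rho_*/(1-2\rho_*)}$, see \cite{HP}. So $\hat\gamma_N^{(3)}$ has the same order for $\rho\ge-1$ and a smaller order for $\rho<-1$. We do not claim that its constant is optimal.

Theorem~\ref{thm2} compares the two kinds of data themselves. For $\gamma_1>1/4$ they have the same minimax rate. Let $\gamma_1<1/4$ and $m=[N^\theta]$. If $\theta<4\gamma_1/(1-2\rho)$, both still give the full-sample rate. If $4\gamma_1/(1-2\rho)<\theta<4\gamma_1$, every estimator based on the sums is worse over $\mathcal F$, by a power of $N$, than the best one based on the maxima. The boundary between sums of squares and maxima is therefore $\gamma=1/4$, not $\gamma=1/2$.

\section{Proofs}

We write $x\lesssim y$ if $x\le cy$ with a constant $c$ depending only on the fixed parameters. Notation introduced inside a proof is local to it, unless stated otherwise. We begin with three lemmas.

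In Lemmas \ref{lem1} and \ref{lem2} and in the proof of Theorem~\ref{thm1}, we assume (\ref{K}) and (\ref{mk}) and let $F\in\mathcal F$ depend on $N$ arbitrarily; this gives uniformity. By scale invariance we take $C=1$. By (\ref{class}), uniformly in $F$, we have $y^a\P(Y_1>y)\to1$ as $y\to\infty$, and $\P(Y_1>y)\lesssim y^{-a}$ for all $y>0$. Put
$$
u=(k/N)^{1/a},\qquad \tau=mu^a=mk/N,\qquad v=m\E(1\wedge uY_1)^2 .
$$
Then $\tau\to0$, $n\to\infty$, $nm\sim N$, and
\begin{equation}\label{mom}
m\E(1\wedge uY_1)^{2K}\lesssim\tau,\qquad v^K=o(\tau).
\end{equation}
The first relation holds because $a<K$. For the second, let $s=\{1+(K-1)/\kappa\}/K$. Then $s\le1$, and $as\le s/(2\gamma_1)<2$ by (\ref{K}). Hence
$$
v=m\int_0^12x\P(uY_1>x)\d x\lesssim m\int_0^1x(u/x)^{as}\d x\lesssim m(k/N)^s,
$$
and $v^K/\tau\lesssim(m^\kappa k/N)^{(K-1)/\kappa}\to0$.

\begin{lemma}\label{lem1}
$\hat u/u\to1$ in probability.
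\end{lemma}

\noindent{\it Proof of Lemma \ref{lem1}.} This is the usual single-big-jump argument, cf.\ \cite{Nagaev}. The variables $\xi_i=u(Y_{m+i}-Y_i)$, $1\le i\le m$, are i.i.d.\ and symmetric. Since
$$
2\P(Y_1>y+\sqrt y)\P(Y_1\le\sqrt y)\le\P(|Y_2-Y_1|>y)\le2\P(Y_1>y)
$$
and $\tau\to0$, we have $\P(\max_i|\xi_i|>x)\sim2\tau x^{-a}$ for fixed $x>0$. Fix $\varepsilon,\delta\in(0,1)$ and let $T=\sum_i\xi_iI\{|\xi_i|\le\varepsilon\}$. Rosenthal's inequality and (\ref{mom}) give
$$
\P(|T|>\delta)\le\delta^{-2K}\E T^{2K}\lesssim\delta^{-2K}\big(v^K+\tau\varepsilon^{2K-a}\big)\le\delta^{-2K}\tau\big(\varepsilon^K+o(1)\big).
$$
The probability that two of the $|\xi_i|$ exceed $\varepsilon$ is $O(\tau^2)$. Outside these two events, $|\sum_i\xi_i|$ differs from $\max_i|\xi_i|$ by at most $\delta+\varepsilon$. Letting $N\to\infty$, then $\varepsilon\to0$, then $\delta\to0$, we obtain $\P(u|S_2-S_1|>x)\sim2\tau x^{-a}$.

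So the number of $j\le n/2$ with $u|S_{2j}-S_{2j-1}|>x$ is binomial with mean $kx^{-a}(1+o(1))$. With probability tending to one it exceeds $k$ if $x<1$, and is less than $k$ if $x>1$. \qed

\begin{lemma}\label{lem2}
Let $\bar G(t)=(nm)^{-1}\sum_{i=1}^{nm}g(tY_i)$. Then
$$
\sup_{1/2\le\theta\le3}\big|\hat G(\theta u)-\bar G(\theta u)\big|=o_\P\big(\sqrt k/N\big).
$$
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem2}.} We expand the $m$-th root in a norm that keeps track of differences of all orders up to $K$. Let $|f|_W^2=\int_{1/2}^3(f^2+f'^2)\d\theta$ be the Sobolev norm. Recall that $\sup|f|\lesssim|f|_W$ and $|f_1f_2|_W\lesssim|f_1|_W|f_2|_W$. For $0<\lambda\le1$ and functions $f(l,\theta)$ on $\{0,\dots,K\}\times[1/2,3]$, define the Hilbert norm
$$
\|f\|^2=c_K\sum_{p=0}^K\sum_{l=0}^{K-p}\lambda^{-2p}\,|\Delta^pf(l,\cdot)|_W^2,
$$
where $\Delta$ is the forward difference in $l$. By the Leibniz formula
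$$
\Delta^p(f_1f_2)(l)=\sum_{i=0}^p\binom pi\Delta^if_1(l)\,\Delta^{p-i}f_2(l+i),
$$
the constant $c_K$ can be chosen, independently of $\lambda$, so that
\begin{equation}\label{alg}
\|f_1f_2\|\le\|f_1\|\,\|f_2\|,\qquad\sup|f|\le\|f\|,\qquad\sup_\theta|\Delta^Kf(0,\theta)|\le\lambda^K\|f\| .
\end{equation}
Fix a large $M$ and define $\lambda$ by $\lambda^{2K}=M\tau$. The bounds below hold for $N\ge N_0(M)$, with constants independent of $M$.

Let $e_i(l,\theta)=e^{-l\theta y_i}$, where $y_i=uY_i$. For $1\le p\le K$, the function $\Delta^pe_i=e^{-l\theta y_i}(e^{-\theta y_i}-1)^p$ and its $\theta$-derivative are $O((1\wedge y_i)^p)$. Also $e_i-1$ and its $\theta$-derivative are $O(1\wedge y_i)$. Therefore
$$
\|e_i-1\|^2\lesssim\lambda^{-2}(1\wedge y_i)^2+\lambda^{-2K}(1\wedge y_i)^{2K}.
$$
By (\ref{mom}), the number $D=\E\|e_1-1\|^2$ satisfies
$$
mD\lesssim\big(v^K/(M\tau)\big)^{1/K}+1/M\lesssim1/M .
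$$
Let $\varphi=\E e_1$. For large $M$ we have $\|\varphi-1\|\le\sqrt D\le1/2$. By (\ref{alg}) and the geometric series, multiplication by $\varphi$ or by $1/\varphi$ has operator norm at most $2$. Thus the elements $w_i=(e_i-\varphi)/\varphi$ are i.i.d.\ and centred, with $\E\|w_i\|^2\le4D$.

With $i$ running over the $j$-th block, write
$$
\frac{e^{-l\theta uS_j}}{\varphi^m(l,\theta)}=\prod_i(1+w_i)=1+\sum_iw_i+Q_j .
$$
Here $Q_j$ is the sum of the products $\prod_{i\in J}w_i$ over the subsets $J$ of the block with $|J|\ge2$. These products are centred. They are also pairwise orthogonal, as one sees by integrating out an index that belongs to only one of two subsets. Hence
$$
\E\|Q_j\|^2\le\sum_{p\ge2}\binom mp(4D)^p\lesssim M^{-2}.
$$
Put $\bar Q=n^{-1}\sum_{j\le n}Q_j$ and $V=n^{-1}\sum_{i\le nm}w_i+\bar Q$. The blocks are independent, so
\begin{equation}\label{QV}
\E\|\bar Q\|^2\lesssim\frac1{M^2n},\qquad\E\|V\|^2\lesssim\frac1{Mn} .
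\end{equation}
We have the identities
$$
\hat\phi(l\theta u)=\varphi\,(1+V)^{1/m},\qquad\frac1{nm}\sum_{i\le nm}e_i=\varphi\,\Big(1+\frac{V-\bar Q}m\Big).
$$
Applying $(-\Delta)^K$ at $l=0$ to the left-hand sides gives $\hat G(\theta u)$ and $\bar G(\theta u)$. The event $\|V\|\le1/2$ has probability tending to one. Since $|\binom{1/m}{p}|\le1/m$ for $p\ge1$, on this event the binomial series gives $\|(1+V)^{1/m}-1-V/m\|\le2\|V\|^2/m$. Then, by (\ref{alg}),
$$
\sup_\theta\big|\hat G(\theta u)-\bar G(\theta u)\big|\lesssim\frac{\sqrt{M\tau}}m\big(\|\bar Q\|+\|V\|^2\big).
$$
By (\ref{QV}), the mean of the right-hand side is $\lesssim M^{-1/2}\sqrt\tau/(m\sqrt n)\sim M^{-1/2}\sqrt k/N$. As $M$ is arbitrarily large, Markov's inequality completes the proof. \qed

\medskip
The third lemma is needed for Theorem~\ref{thm3}. For maxima, expansions of this kind appear in \cite{SMT} and \cite{MV}.

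\begin{lemma}\label{lem3}
Let $a,c>0$, $r<0$, $b\in\mathbb R$, and let $\epsilon(t)$ be $t^r$ or $t^r\ln t$. Let $\Lambda:(0,\infty)\to[0,\infty]$ be non-increasing, with
\begin{equation}\label{Lam}
t\Lambda\big((ct)^{1/a}\big)=1+(b+o(1))\epsilon(t),\qquad t\to\infty .
\end{equation}
Let $M_l>0$ have the d.f.\ $h(y)e^{-l\Lambda(y)}$, where either $h(y)=I\{y\ge1\}$, or $h(y)=e^{-1/y}$ and $r>-1/a$. Then $U_l=a\ln M_l-\ln(cl)$ satisfies, as $l\to\infty$,
$$
\E U_l=-\Gamma'(1)+\big(b\Gamma(1-r)+o(1)\big)\epsilon(l),\qquad\Var\,U_l\to\pi^2/6,\qquad\E U_l^4=O(1).
$$
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem3}.} For $w>0$ put $t=l/w$ and $y=(ct)^{1/a}$. Then
$$
p_l(w):=\P(e^{-U_l}\ge w)=h(y)\exp\{-w\,t\Lambda(y)\}.
$$
If $\mathcal E$ is a standard exponential variable, then for integers $i\ge1$,
\begin{equation}\label{logm}
\E(-U_l)^i-\E\ln^i\mathcal E=i\int_0^\infty\big(p_l(w)-e^{-w}\big)\ln^{i-1}(w)\frac{\d w}w .
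\end{equation}
Choose $t_0\ge e$ such that $y\ge1$, $t\Lambda(y)\ge1/2$ and $|t\Lambda(y)-1|\lesssim\epsilon(t)$ for $t\ge t_0$. For $w>l/t_0$, the monotonicity of $\Lambda$ and the bound $h(y)\le y$ give $p_l(w)\le(cl/w)^{1/a}e^{-l/(2t_0)}$. So this range contributes an exponentially small amount to (\ref{logm}). For $w\le l/t_0$,
$$
|p_l(w)-e^{-w}|\lesssim e^{-w/2}\big\{w\epsilon(l/w)+1-h(y)\big\}.
$$
Here $\epsilon(l/w)\le\epsilon(l)w^{-r}(1+|\ln w|)$ and $1-h(y)\le w^{1/a}o(\epsilon(l))$. Moreover, $(p_l(w)-e^{-w})/\epsilon(l)\to-bw^{1-r}e^{-w}$ for fixed $w$. By dominated convergence, (\ref{logm}) is $O(\epsilon(l))$ for every $i$, and equals $-(b\Gamma(1-r)+o(1))\epsilon(l)$ for $i=1$. It remains to recall that $\E\ln\mathcal E=\Gamma'(1)$ and $\Var\ln\mathcal E=\pi^2/6$. \qed

\bigskip
\noindent{\it Proof of Theorem \ref{thm1}.} We first study
$$
\delta_j=\ln\frac{\hat G(j\hat u)}{H(a,j^az_0)},\qquad z_0=\hat u^a,\quad j=1,2 .
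$$
Let $\xi_N(\theta)=Nk^{-1/2}(\bar G(\theta u)-G(\theta u))$. With the Sobolev norm from the proof of Lemma~\ref{lem2}, (\ref{mom}) gives
$$
\E|\xi_N|_W^2\lesssim(N/k)\,\E(1\wedge uY_1)^{2K}\lesssim1 .
$$
Also $|\xi_N(\theta)-\xi_N(\theta')|\le|\xi_N|_W|\theta-\theta'|^{1/2}$. So $\xi_N(j)=O_\P(1)$, and Lemmas \ref{lem1} and \ref{lem2} yield
\begin{equation}\label{stoch}
\hat G(j\hat u)-G(j\hat u)=\frac{\sqrt k}N\big(\xi_N(j)+o_\P(1)\big).
\end{equation}
Next, for $t>0$,
\begin{equation}\label{bias}
G(t)-H(a,t^a)=\int_0^\infty(\Phi_\gamma-F)\big(\sqrt{x/t}\big)\d g(x).
\end{equation}
By (\ref{class}), this is at most $B\mu(a-a\rho)t^{a(1-\rho)}$ in absolute value; note that $\mu(a-a\rho)\lesssim1$ by (\ref{K}). Furthermore, $H(s,z)=zh(s,z)$, where
$$
h(s,z)=\int_0^\infty\!\!\int_0^1x^{-s}e^{-tzx^{-s}}\d t\d g(x),\qquad h(s,0)=\mu(s).
$$
The function $h$ is positive and continuously differentiable on $[0,K/3]\times[0,\infty)$, since $2s<K$ there. In particular, $H(a,j^az_0)=j^a\mu(a)(k/N)(1+o_\P(1))$. Altogether,
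\begin{equation}\label{delta}
\delta_j=O_\P\big(k^{-1/2}+(N/k)^\rho\big)=o_\P(1).
\end{equation}

Now we solve (\ref{system}); the statements below hold with probability tending to one. The map $z\mapsto H(s,z)$ increases strictly from $0$ to $1$. So for each $s\in[0,K/3]$ the first equation has a unique root $z(s)$. This root is continuous in $s$, and $\sup_sz(s)\lesssim\hat G(\hat u)=o_\P(1)$. Put
$$
\psi(s,z)=\log_2\frac{h(s,2^sz)}{h(s,z)} .
$$
This function is continuously differentiable and $\psi(s,0)=0$. Hence $\psi$ and $\partial_s\psi$ tend to $0$ as $z\to0$, uniformly in $s$. Given the first equation in (\ref{system}), the second is equivalent to
\begin{equation}\label{root}
s+\psi(s,z(s))=a+\psi(a,z_0)+(\delta_2-\delta_1)/\ln2 .
\end{equation}
By (\ref{K}), $a$ stays in a compact subset of $(0,K/3)$. So (\ref{root}) has a root by the intermediate value theorem, and all its roots are $a+o_\P(1)$.

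Let $\hat z=z(\hat a)$. The first equation reads $\ln(\hat z/z_0)=\delta_1-\ln h(\hat a,\hat z)+\ln h(a,z_0)$. Thus
$$
|\hat z-z_0|\le(\hat z\vee z_0)|\ln(\hat z/z_0)|\le o_\P(1)\big(|\delta_1|+|\hat a-a|+|\hat z-z_0|\big).
$$
It follows that $|\psi(\hat a,\hat z)-\psi(a,z_0)|\le o_\P(1)(|\delta_1|+|\hat a-a|)$. Inserting this into (\ref{root}) and using $\gamma=1/(2a)$, we get
\begin{equation}\label{lin}
\hat\gamma_N^{(3)}(m,k)-\gamma=-\frac{\gamma}{a\ln2}(\delta_2-\delta_1)+o_\P(1)\big(|\delta_1|+|\delta_2|\big).
\end{equation}
Together with (\ref{delta}), this proves (i).

For (ii), $F$ is fixed. By (\ref{hall}) and dominated convergence, (\ref{bias}) is asymptotic to $(\beta/\rho)\mu(a-a\rho)t^{a(1-\rho)}$ as $t\to0$. With (\ref{stoch}) this gives
$$
\sqrt k\,\delta_j=\frac{\xi_N(j)}{j^a\mu(a)}+\frac{\nu}{\gamma\rho}\,\frac{\mu(a-a\rho)}{\mu(a)}\,j^{-a\rho}+o_\P(1).
$$
The variable $2^{-a}\xi_N(2)-\xi_N(1)$ is a sum of i.i.d.\ centred terms, each bounded by $O(k^{-1/2})$. Integration by parts and dominated convergence show that its variance tends to
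$$
\int_0^\infty\big(2^{-a}g(2x)-g(x)\big)^2ax^{-a-1}\d x .
$$
Lindeberg's theorem and (\ref{lin}) now give (ii). \qed

\bigskip
\noindent{\it Proof of Theorem \ref{thm2}.}
{\it Step 1: upper bounds.} For sums we may assume that $r_N=r_N(\kappa)\to0$, by taking $\kappa$ close to $\kappa_0$, and that $\omega_N\le1/r_N$. Then $k=[r_N^{-2}/\omega_N]$ satisfies (\ref{mk}), and Theorem~\ref{thm1}(i) gives the error $O_\P(\omega_N^{1/2}r_N)$.

For maxima, let $M$ be the least multiple of $m$ with $M\ge N^{1/(1-2\rho)}$. The data determine $[N/M]$ independent maxima with d.f.\ $F^M$. Writing $w=M(x/C)^{-1/\gamma}$, we get $|F^M(x)-e^{-w}|\le Bw^{1-\rho}M^\rho$ from (\ref{class}). The empirical d.f.\ of these maxima is uniformly within $O_\P(\sqrt{M/N})$ of $F^M$. Hence its quantiles $\hat x_j$ of orders $e^{-j}$, $j=1,2$, satisfy
$$
M(\hat x_j/C)^{-1/\gamma}=j+O_\P\big(M^\rho+\sqrt{M/N}\big).
$$
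Therefore $\log_2(\hat x_1/\hat x_2)=\gamma+O_\P(r_N(1))$, uniformly over $\mathcal F$.

\smallskip
{\it Step 2: two classical lower bounds.} We use Le Cam's method \cite[Ch.~2]{Ts}. If the square roots of the densities of the data under two d.f.s are at $L^2$-distance (Hellinger distance) at most $1/2$, then under one of them any estimator errs, with probability at least $1/4$, by at least half the difference of their indices. The squared distance is subadditive over independent observations. Below, $c>0$ is a small constant.

We first adapt the argument of \cite{HW} to the class $\mathcal F$. Let $w_0=N^{-1/(1-2\rho)}$, $\delta=cw_0^{-\rho}$, $w=x^{-1/\gamma_2}$ and $\tilde w=w(w/w_0)^\delta$. Put $F_0(x)=e^{-w}$ and $F_1(x)=e^{-(w\wedge\tilde w)}$. As a function of $x$, $e^{-\tilde w}$ is a scaled Fr\'echet d.f.\ with index $\gamma_2/(1+\delta)$. It equals $F_1$ for $w\le w_0$, while for $w>w_0$,
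$$
|F_1(x)-e^{-\tilde w}|\le\tilde w-w\le\delta\tilde w\ln(w/w_0)\le c|\rho|^{-1}\tilde w^{1-\rho}.
$$
So $F_0,F_1\in\mathcal F$ for $c\le B|\rho|$ and large $N$. The likelihood ratio equals $1$ for $w>w_0$. For $w<w_0$ it equals
$$
(1+\delta)(w/w_0)^\delta e^{w-\tilde w}=1+O\big(\delta(1+\ln(w_0/w))\big).
$$
The squared Hellinger distance for the whole sample is thus $\lesssim Nw_0\delta^2=c^2$. Hence $N^{\rho/(1-2\rho)}$ is a lower bound for the whole sample, and so for sums and for maxima.

If $F(x)=\Phi_\gamma(m^\gamma x)$, then $L_1,\dots,L_n$ is a sample from $\Phi_\gamma$. This family has bounded Fisher information on $[\gamma_1,\gamma_2]$, so $(m/N)^{1/2}$ is a lower bound for maxima. This proves (ii).

It remains to show that $(m^{\kappa_0}/N)^{1/2}$ is a lower bound for sums. By the preceding bound, we need only consider those $N$ for which $m^{\kappa_0}\ge N^{1/(1-2\rho)}$. In particular, $m\to\infty$.

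\smallskip
{\it Step 3: a path of distributions.} We move along Fr\'echet laws, corrected on $[1,2]$ so that low-order moments do not reveal the motion. From now on $a=1/(2\gamma_1)$, and
$$
J=[a],\qquad x_m=2m^{1/(a\wedge2)},\qquad\delta=c(m^{\kappa_0}/N)^{1/2}\le cN^{-\eta/2}.
$$
Note that $x_m^a=2^am^{\kappa_0}$. For $0\le t\le\delta$ let $P_t(y)=\exp\{-y^{-a}(y/x_m)^t\}$, with density $p_t$. A dot denotes the derivative in $t$, and all bounds are uniform in $t$.

On $[1,2x_m]$ we have $(y/x_m)^t\to1$ uniformly. With $\ell(y)=1+\ln(2x_m/y)$, it follows that $|\partial_y^i\dot P_t(y)|\lesssim y^{-a-i}\ell(y)$ there, for $i=0,1,2$. Define $q_0=\dot P_t$ and $q_i(y)=-\int_y^{2x_m}q_{i-1}(s)\d s$ for $1\le i\le J$. Since $i\le a$, induction gives $|q_i(y)|\lesssim y^{i-a}\ell^{i+1}(y)$. Thus $q=q_J$ satisfies $q^{(J)}=\dot P_t$ and
\begin{equation}\label{q}
|q^{(i)}(y)|\lesssim y^{J-i-a}\ell^{J+1}(y),\qquad1\le y\le2x_m,\quad0\le i\le J+2 .
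\end{equation}
Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $\Pi_t$ by $\Pi_0=P_0$ and
$$
\dot\Pi_t=(\vartheta q)^{(J)}\ \text{ on }(0,2x_m],\qquad\dot\Pi_t=\dot P_t\ \text{ on }[2,\infty).
$$
The two formulas agree on $[2,2x_m]$. We have $\Pi_t=P_0$ on $(0,1]$ and $\Pi_t=P_t$ on $[2,\infty)$. On $[1,2]$, the $C^2$-norm of $\Pi_t-P_0$ is $O(\delta\ln^{J+1}N)=o(1)$ by (\ref{q}). So, for large $N$, $\Pi_t$ is a d.f.\ with a smooth positive density $f=f_t$ on $(0,\infty)$.

Let $Y_1$ have the d.f.\ $\Pi_t$. The difference $\Pi_t-P_t$ vanishes on $[2,\infty)$. On $(0,2]$ it tends to $0$ uniformly, while the corresponding right-hand side of (\ref{class}) stays away from $0$. Hence the d.f.\ of $X_1=\sqrt{Y_1}$ belongs to $\mathcal F$, with $\gamma=1/(2(a-t))$.

\smallskip
{\it Step 4: information about a shift.} Let $\mathcal I(p)=\int p'^2/p$, with densities extended by zero to the whole line. We claim that
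\begin{equation}\label{shift}
\mathcal I(f^{*l})\lesssim l^{-2/(a\wedge2)},\qquad l\ge1 .
\end{equation}
We use three standard facts (see \cite{BCG}): $\mathcal I$ is convex, it does not increase under convolution, and $\mathcal I(p^{*l})\le\mathcal I(p)/l$. In our case $\int_0^2f'^2/f\lesssim1$, and $|f'(y)/f(y)|\lesssim1/y$ for $y\ge1$. So $\mathcal I(f)\lesssim1$, which proves (\ref{shift}) for $a\ge2$.

For $a<2$, take a smooth dyadic partition $\sum_{j\ge0}\chi_j^2=1$ of $[0,\infty)$. Here $\chi_0$ vanishes on $[2,\infty)$, and $\chi_j(y)=\chi(2^{-j}y)$ for $j\ge1$, with $\chi$ supported in $[1/2,2]$. Then $f$ is a mixture of the densities $f_{[j]}=\chi_j^2f/\int\chi_j^2f$. For $j\ge1$, $f$ varies by a bounded factor on the support of $\chi_j$. Therefore, for all $j\ge0$,
$$
\mathcal I(f_{[j]})=\frac{\int(2\chi_j'+\chi_jf'/f)^2f}{\int\chi_j^2f}\lesssim4^{-j}.
$$
Generate $Y_i$ by drawing its component $j_i$ first, so that $Y_i\le2^{j_i+1}$. Given $j_1,\dots,j_l$, the density of $Y_1+\dots+Y_l$ has information $\lesssim4^{-\max j_i}$. By convexity, and since $-\ln\Pi_t(y)\gtrsim y^{-a}$ for $y\ge1$,
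$$
\mathcal I(f^{*l})\lesssim\E\max\{1,Y_1,\dots,Y_l\}^{-2}=\int_1^\infty2y^{-3}\Pi_t^l(y)\d y\lesssim l^{-2/a}.
$$

\smallskip
{\it Step 5: information about $t$.} Write $\dot f=R+Q^{(J+1)}$, where
$$
Q(y)=\vartheta(y)\big(1-\vartheta(y/x_m)\big)q(y)
$$
is supported in $[1,2x_m]$. Then $\int R=0$, and $R=0$ on $(0,x_m]$. On $[x_m,2x_m]$ we have $|R|\lesssim x_m^{-a-1}$ by (\ref{q}). For $y\ge2x_m$ we have $|R|=|\dot p_t|\lesssim p_t\ln(y/x_m)$. Since $f(y)\gtrsim y^{-a-1}$ on $[1,2x_m]$ and $J+1>a$, we obtain
\begin{equation}\label{RQ}
\int\frac{R^2}f\lesssim x_m^{-a},\qquad\int\frac{Q^2}f\lesssim x_m^{2J+2-a},\qquad\int|Q|\lesssim x_m^{J+1-a}.
\end{equation}

Split the first block into $J+2$ consecutive groups of sizes $m_0,\dots,m_{J+1}\ge[m/(J+2)]$. Let $T_l$ be the sum of the $Y_i$ in group $l$, and let $h_l=f^{*m_l}$ be its density. We move one derivative from $Q$ onto each of $h_1,\dots,h_{J+1}$, a device familiar from work on Fisher information in the central limit theorem (cf.\ \cite{BCG}):
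$$
\partial_tf^{*m}=mR*f^{*(m-1)}+mQ*f^{*(m_0-1)}*h_1'*\dots*h_{J+1}' .
$$
This says that the score $\partial_t\ln f^{*m}(S_1)$ is the conditional expectation, given $S_1$, of
$$
\sum_{i=1}^m\frac Rf(Y_i)+\frac m{m_0}\Big(\sum_{i=1}^{m_0}\frac Qf(Y_i)\Big)\prod_{l=1}^{J+1}\frac{h_l'}{h_l}(T_l).
$$
The first sum has centred terms, and the factors of the second expression are independent. By (\ref{shift}), $\mathcal I(h_l)\lesssim x_m^{-2}$. Using (\ref{RQ}) and $mx_m^{-a}\le1$, we see that the Fisher information $i(t)$ of $S_1$ satisfies
$$
i(t)\lesssim mx_m^{-a}+\big(mx_m^{2J+2-a}+m^2x_m^{2J+2-2a}\big)x_m^{-2J-2}\lesssim mx_m^{-a}.
$$
The Hellinger distance between $f_0^{*m}$ and $f_\delta^{*m}$ is at most $\frac12\int_0^\delta\sqrt{i(t)}\d t$. For $S_1,\dots,S_n$ the squared distance is therefore $\lesssim nmx_m^{-a}\delta^2\le c^2$. The two values of $\gamma$ differ by at least $\delta/(2a^2)$. Taking $c$ small completes the proof. \qed

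\bigskip
\noindent{\it Proof of Theorem \ref{thm3}.} We take $C=1$. Put
$$
T_l^{(1)}=\tfrac12\ln(1+Y_1+\dots+Y_l),\qquad T_l^{(2)}=\tfrac12\ln\max\{1,Y_1,\dots,Y_l\}.
$$
We first show that, as $l\to\infty$,
\begin{equation}\label{T}
\begin{gathered}
\E T_l^{(j)}=\gamma\ln l+{\rm const}+\big(\gamma\Gamma(1-\rho_j)b_j+o(1)\big)\epsilon_j(l),\\
\Var\,T_l^{(j)}\to\sigma_j^2,\qquad\E\big(T_l^{(j)}-\E T_l^{(j)}\big)^4=O(1).
\end{gathered}
\end{equation}
For $j=2$ this is Lemma~\ref{lem3} with $\Lambda(y)=-\ln F(\sqrt y)$ and $c=1$.

For $j=1$ we turn the sum into a maximum. The identity used is the finite-sample form of the known fact that a positive stable variable divided by an independent exponential one has a Fr\'echet law, cf.\ \cite{SS}. Let $\mathcal E$ be standard exponential and independent of the sample. Then $M_l=(1+Y_1+\dots+Y_l)/\mathcal E$ has the d.f.
$$
\P(M_l\le y)=e^{-1/y}\phi^l(1/y).
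$$
We check (\ref{Lam}) for $\Lambda(y)=-\ln\phi(1/y)$ and $c=c_a$. By (\ref{hall}),
$$
D(y):=\P(Y_1>y)-y^{-a}=(d+o(1))y^{-a(1-\rho_*)},\qquad y\to\infty .
$$
Since $a<1$, $D$ is integrable near $0$, and $1-\phi(s)=c_as^a+s\int_0^\infty e^{-sy}D(y)\d y$. As $s\to0$,
$$
s\int_0^\infty e^{-sy}D(y)\d y=\begin{cases}
\big(d\,\Gamma(1-a+a\rho_*)+o(1)\big)s^{a(1-\rho_*)},&\rho_*>1-2\gamma,\\
(d+o(1))\,s\ln(1/s),&\rho_*=1-2\gamma,\\
\big(\int_0^\infty D(y)\d y+o(1)\big)s,&\rho_*<1-2\gamma .
\end{cases}
$$
Take $s=(c_at)^{-1/a}$ and use $-\ln\phi=(1-\phi)+(\frac12+o(1))(1-\phi)^2$. The quadratic term contributes $(\frac12+o(1))/t$ to $t\Lambda(1/s)$. This is $o(\epsilon_1(t))$ unless $\rho_*=-1>1-2\gamma$, in which case it produces the summand $\frac12$ in $b_1$. So (\ref{Lam}) holds with $b=b_1$, $\epsilon=\epsilon_1$ and $r=\rho_1>-1/a$. Now
$$
T_l^{(1)}-\tfrac12\ln\mathcal E=\gamma\big(U_l+\ln(c_al)\big),
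$$
and the two terms on the left are independent. Lemma~\ref{lem3} gives (\ref{T}), with limiting variance $\gamma^2\pi^2/6-\pi^2/24=\sigma_1^2$.

Let $\tilde\gamma^{(j)}$ be obtained from $\hat\gamma_N^{(j)}(m)$ by replacing each $\ln x$ in the braces by $\ln(1+x)$ if $j=1$, and by $\ln(1\vee x)$ if $j=2$. Since $m\ge N^\eta$, we have $\P(\min_iL_i\le1)\le NF^m(1)\to0$. So $\tilde\gamma^{(2)}=\hat\gamma_N^{(2)}(m)$ with probability tending to one. If $\gamma>1/2$, then for large $N$,
$$
\P\big(\min_iS_i\le m^{2\gamma-1/2}\big)\le NF^m\big(m^{\gamma-1/4}\big)\le N\exp\{-m^{a/2}/2\}\to0 .
$$
Outside this event, $\ln(m)|\tilde\gamma^{(1)}-\hat\gamma_N^{(1)}(m)|\le m^{1/2-2\gamma}=o(\epsilon_1(m))$.

Finally, $\ln(m)\tilde\gamma^{(j)}$ is the average of $\tilde N$ independent copies of $T_{m^2}^{(j)}$ minus the average of $m\tilde N$ independent copies of $T_m^{(j)}$. By (\ref{T}) and $\epsilon_j(m^2)=o(\epsilon_j(m))$, its mean is
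$$
\gamma\ln m-\big(\gamma\Gamma(1-\rho_j)b_j+o(1)\big)\epsilon_j(m).
$$
By Lyapunov's theorem, the first average, centred and multiplied by $\tilde N^{1/2}$, converges in distribution to $\mathcal N(0,\sigma_j^2)$. The variance of the second average is $O(1/(m\tilde N))=o(1/\tilde N)$. Since $\tilde N\sim N/m^2$, this proves (\ref{repr}). \qed

\end{document}
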